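\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\iy}{\infty}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\lst}{\leq_{\textnormal{st}}}
\newcommand{\PE}{\textnormal{P}_{\exp}(\R)}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{ex}[theo]{Example}

\title[Convexity for iterated convolutions]{Convexity and its failure for iterated convolutions and multiple-copy majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $D(\nu)$ be the set of exponentially integrable probability measures $\mu$ such that $\mu^{*n}$ is stochastically dominated by $\nu^{*n}$ for some $n$. Aubrun and Nechita left open whether this set, and its analogue for majorization, are convex. We answer both questions. The set $D(\nu)$ is convex for a class of compactly supported $\nu$ which contains all finitely supported measures and all positive Lipschitz densities on a closed interval. It fails to be convex for a positive density on $[0,1]$ which is H\"older continuous of every exponent less than $1$. The set of probability vectors having a tensor power majorized by the same power of a given vector is convex in every finite dimension, but need not be convex in infinite dimension. Under the hypotheses of our convexity theorems, domination for one exponent implies domination for all large exponents.
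\medskip

\noindent\textsc{R\'esum\'e.} Nous r\'epondons \`a deux questions de convexit\'e d'Aubrun et Nechita. L'ensemble $D(\nu)$ est convexe si $\nu$ est \`a support fini, ou \`a densit\'e lipschitzienne strictement positive sur un segment, mais pas toujours si cette densit\'e est seulement h\"old\'erienne. Son analogue pour la Schur-domination est convexe en dimension finie, mais pas toujours en dimension infinie.
\end{abstract}
\maketitle

\section*{Introduction and notations}

Aubrun and Nechita \cite{an} compared iterated convolutions under stochastic domination in order to understand multiple-copy transformations of entangled states. They showed that, up to closure, the comparison is governed by Laplace transforms. Three questions about the resulting sets were left open. Is the set $D(\nu)$ of measures dominated by $\nu$ after some number of convolutions convex, when $\nu$ is exponentially integrable? Is the corresponding set $M_d(y)$ of probability vectors convex? Is the formula for the closure of $D(\nu)$ still valid when $\nu$ is unbounded below? We answer all three.

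For catalysis, convexity is elementary, because two catalysts can be used together \cite{dk}. For multiple copies there is no such argument: a power of a mixture contains mixed terms about which nothing is assumed. The structure of $M_d(y)$ was studied in \cite{dfly}, and the sufficient conditions of \cite{an} have since been sharpened and widely generalized \cite{jensen,mpst,fritz,ffht}. These conditions require strict inequalities at the ends of the supports. Convexity depends on the remaining cases, where Laplace transforms do not decide the comparison \cite{fdy,mpst}.

Our main theorem is stated in Section \ref{sec:main}. If $\nu$ is compactly supported, and each endpoint is either an isolated atom or a regular endpoint of a density, then $D(\nu)$ is convex, and domination for one exponent implies domination for all large exponents. No regularity is asked of the dominated measures. Atoms are treated in Section \ref{sec:atoms}. Densities are treated in Section \ref{sec:roots}, whose key result turns an inequality between $\mu^{*m}$ and $\nu^{*m}$ into an inequality which is linear in $\mu$. In Section \ref{sec:geom} we show that convexity, which holds for positive Lipschitz densities, can fail for densities which are H\"older of every exponent less than $1$. We also prove the closure formula there. Section \ref{sec:maj} shows that $M_d(y)$ is always convex, and Section \ref{sec:inf} that this is false in infinite dimension. We do not classify all the measures $\nu$ for which $D(\nu)$ is convex; the Gaussian case, for instance, remains open.

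We keep the notation of \cite{an}. Thus $\mu\lst\nu$ means that $\mu(-\iy,x]\geq\nu(-\iy,x]$ for all $x$; this order is compatible with convolution. The ends of $\supp\mu$ are $\min\mu$ and $\max\mu$. The set of probability measures with all exponential moments finite is $\PE$, and
\[ D(\nu)=\{\mu\in\PE : \mu^{*n}\lst\nu^{*n}\text{ for some }n\geq1\}. \]
We put $\hat\mu(z)=\int e^{-zx}d\mu(x)$, write $\|\cdot\|$ for total variation, and identify a density with its measure. For $\beta>0$ let $w_\beta(x)=x^{\beta-1}/\Gamma(\beta)$ for $x>0$ and $w_\beta(x)=0$ otherwise, so that $\hat w_\beta(z)=z^{-\beta}$. Finally, let
\[ S_n(\mu,\nu)=\sum_{i=0}^{n-1}\mu^{*i}*\nu^{*(n-1-i)},\qquad\text{so that}\qquad \mu^{*n}-\nu^{*n}=(\mu-\nu)*S_n(\mu,\nu). \]

\section{Convexity for iterated convolutions}\label{sec:main}

\begin{defn}
A positive measure on $\R_+$ is \emph{regular at $0$, of index $\alpha>0$}, if near $0$ it coincides with $c\,w_\alpha*(\delta_0+\rho)$, where $c>0$ and $\rho$ is a finite signed measure on $(0,\iy)$. A compactly supported probability measure $\nu$ is \emph{tame} if, for each $e\in\{\min\nu,\max\nu\}$, either $e$ is isolated in $\supp\nu$, or the image of $\nu$ under $x\mapsto|x-e|$ is regular at $0$.
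\end{defn}

\begin{ex}
A density of bounded variation with a positive limit at $0$ is regular of index $1$. A density $x^{\alpha-1}h(x)$, with $h$ analytic at $0$ and $h(0)>0$, is regular of index $\alpha$, since $w_{\alpha+j}=w_\alpha*w_j$. Hence finitely supported measures, positive Lipschitz densities on a closed interval, and Beta laws are tame.
\end{ex}

\begin{theo}\label{th:main}
Let $\nu$ be tame, let $\mu_1,\mu_2\in D(\nu)$, and let $\chi=\theta\mu_1+(1-\theta)\mu_2$ with $0<\theta<1$. Then $\chi^{*n}\lst\nu^{*n}$ for all large $n$. In particular $D(\nu)$ is convex, and every $\mu\in D(\nu)$ satisfies $\mu^{*n}\lst\nu^{*n}$ for all large $n$.
\end{theo}

The proof is completed at the end of Section \ref{sec:roots}. Away from the endpoints we use Cram\'er's theorem \cite{dz}, as in \cite[Proposition 2.5]{an}.

\begin{lemma}\label{lem:bulk}
Let $\mu,\nu\in\PE$. Assume that $\hat\mu(t)>\hat\nu(t)$ for $t>0$, that $\hat\mu(t)<\hat\nu(t)$ for $t<0$, and that the mean of $\mu$ is less than the mean of $\nu$. Let $I\subset(\min\nu,\max\nu)$ be compact. Then, for large $n$, we have $\mu^{*n}(-\iy,nx]\geq\nu^{*n}(-\iy,nx]$ for all $x\in I$.
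\end{lemma}

\begin{proof}
It suffices to treat a neighbourhood of each $x\in I$. Suppose that $x$ is less than the mean of $\nu$. By Cram\'er's theorem, $\mu^{*n}(-\iy,nx]^{1/n}$ tends to $J_\mu(x)=\inf_{t\geq0}e^{tx}\hat\mu(t)$. This infimum is attained, because $x>\min\nu\geq\min\mu$. If it is attained at some $t>0$, then $J_\mu(x)>J_\nu(x)$. Otherwise $J_\mu(x)=1>J_\nu(x)$. Since $J_\mu$ is continuous at $x$ and $J_\nu$ is upper semicontinuous, there are $x'<x<x''$ with $J_\mu(x')>J_\nu(x'')$. Monotonicity gives the claim on $[x',x'']$. Any other $x\in I$ exceeds the mean of $\mu$, and the same argument applies to upper tails, using $x<\max\nu$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\pi$ be a finite positive measure on $\R_+$ and let $c>\pi\{0\}$. There is $\e>0$ such that $\pi\{0\}^n\leq\pi^{*n}[0,x]\leq c^n$ whenever $0\leq x\leq\e n$.
\end{lemma}

\begin{proof}
We have $\pi^{*n}[0,\e n]\leq(e^{t\e}\hat\pi(t))^n$. Take $t$ large, and then $\e$ small.
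\end{proof}

\section{Atoms at an endpoint}\label{sec:atoms}

Near an isolated atom, high powers erase any negative part which is covered by translates of earlier values. Covering conditions of this kind are known from the study of eventually positive polynomials; see \cite{handelman} and especially \cite{ms}.

\begin{lemma}\label{lem:cover}
Let $\nu=\delta_0+\rho$ and $\chi=\delta_0+\rho'$, where $\rho,\rho'$ are finite positive measures on $[\ell,\iy)$ with $\ell>0$. Put $\gamma=\rho+\rho'$. Let $F$ be a locally bounded function, vanishing on $(-\iy,0)$, whose negative part satisfies
\begin{equation}\label{eq:cover}
F^-\leq C\,|F|*(\gamma+\gamma^{*2}+\dots+\gamma^{*m})
\end{equation}
for some $C$ and $m$. Then there is $\e>0$ such that $F*S_n(\chi,\nu)\geq0$ on $[0,\e n]$ for all $n$.
\end{lemma}

\begin{proof}
Write $S_n=S_n(\chi,\nu)$ and $\Sigma_j=S_j(\rho',\rho)$. The binomial formula gives $S_n=\sum_{j=1}^n\binom nj\Sigma_j$. The measure $\gamma*\Sigma_j$ is at most $2\Sigma_{j+1}$, and it vanishes on $[0,\e n]$ unless $j\leq\e n/\ell$. For such $j\geq1$, and $\e\leq\ell/2$, we have $\binom nj\leq\frac{4\e}\ell\binom n{j+1}$. Hence $\gamma*S_n\leq\frac{8\e}\ell S_n$ on $[0,\e n]$. Iterating, $\gamma^{*i}*S_n\leq(8\e/\ell)^iS_n$ on this interval. For small $\e$, \eqref{eq:cover} now gives $F^-*S_n\leq\frac12|F|*S_n$ there. It remains to write $F=|F|-2F^-$.
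\end{proof}

The next proposition involves a kernel $h$. Stochastic domination corresponds to $h=\mathbf 1_{\R_+}$, and two other kernels will be used for majorization.

\begin{pr}\label{pr:atoms}
Let $\nu,\mu_1,\mu_2$ be finite positive measures on $\R_+$ which have an isolated atom of the same mass at $0$. Let $h$ be locally bounded and vanish on $(-\iy,0)$, and let $\sigma=\pm1$. Assume that $\sigma h*(\mu_i^{*m}-\nu^{*m})\geq0$ for $i=1,2$. If $\chi=\theta\mu_1+(1-\theta)\mu_2$ with $0<\theta<1$, there is $\e>0$ such that $\sigma h*(\chi^{*n}-\nu^{*n})\geq0$ on $[0,\e n]$ for all $n$.
\end{pr}

\begin{proof}
Normalize the atom to have mass $1$, and use the notation of Lemma \ref{lem:cover}. Put $F_i=\sigma h*(\mu_i-\nu)$. Both $\nu-\delta_0$ and $\mu_i-\delta_0$ are bounded by a multiple of $\gamma$. Therefore $S_m(\mu_i,\nu)=m\delta_0+R_i$ with $0\leq R_i\leq C(\gamma+\dots+\gamma^{*m})$. The hypothesis reads $mF_i+F_i*R_i\geq0$, so $F_i$ satisfies \eqref{eq:cover}. Apply the lemma to $F_1$ and $F_2$, and use
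\[ \sigma h*(\chi^{*n}-\nu^{*n})=(\theta F_1+(1-\theta)F_2)*S_n(\chi,\nu).\qedhere \]
\end{proof}

\section{Extracting convolution roots}\label{sec:roots}

Without an atom, $S_m(\mu,\nu)$ has no leading term to divide by. Moreover $\mu$ may be singular, and $\mu-\nu$ may oscillate at arbitrarily small scales. The following result gives a linear inequality nevertheless.

\begin{theo}\label{th:root}
For $\alpha>0$ and $m\geq1$ there is an integer $k=k(\alpha,m)$ with the following property. Let $\mu,\nu$ be finite positive measures on $\R_+$, with $\nu$ regular at $0$ of index $\alpha$, and let $\sigma=\pm1$. If
\[ \sigma(\mu^{*m}-\nu^{*m})[0,x]\geq0 \]
for all small $x$, then $\sigma\big((\mu-\nu)*\nu^{*k}\big)[0,x]\geq0$ for all small $x$.
\end{theo}

The idea is to expand $\hat\mu/\hat\nu$ as the $m$-th root of $\hat\mu^m/\hat\nu^m$. The first-order term has the right sign, but it can be arbitrarily small. We therefore truncate $\mu$, and choose the line of integration, according to the size of that term.

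\begin{proof}
Put $n=k+1$, $A=n\alpha$ and $p=m\alpha+1$. Constants $C$ and $O(\cdot)$ depend only on $\alpha$ and $m$, and $n$ is always large in terms of these. We shall choose a large constant $M_0$, and then $n$ large in terms of $M_0$.

\emph{Step 1: scaling and truncation.} Fix a point $x>0$, small enough once $n$ is given. Dilate so that $x$ becomes $A$, and multiply both measures by a suitable constant. The hypothesis then holds on $[0,mA]$, and on this interval $\nu=w_\alpha*r$, where $r$ is a signed measure on $\R_+$ with $\|r-\delta_0\|\leq n^{-2}$. We may assume that $\nu=w_\alpha*r$ everywhere. For $\beta\geq1$ the function $w_\beta$ is nondecreasing, so pointwise
\begin{equation}\label{eq:r}
w_\beta*r^{*j}=(1+O(1/n))\,w_\beta\qquad(0\leq j\leq n).
\end{equation}

For $M\geq1$ define $\mu_M$ by
\[ \mu_M[0,y]=\begin{cases}\min\big(M,\mu[0,\min(y,A)]\big)&\text{if }\sigma=1,\\ \mu[0,\min(y,A)]&\text{if }\sigma=-1.\end{cases} \]
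When $\sigma=-1$ we have $\mu[0,y]^m\leq\mu^{*m}[0,my]\leq Cy^{m\alpha}$ for $y\leq A$. So in both cases the function $G(y)=\sigma(\mu_M^{*m}-\nu^{*m})[0,y]$ and the measure $\mu_M$ satisfy
\begin{equation}\label{eq:crude}
\mu_M[0,y]\leq M+Cy^\alpha,\qquad |G(y)|\leq C(M^m+y^{m\alpha})\qquad(y\geq0).
\end{equation}
Let $K(y)=(1-y/A)^+$, so that $K(y)^A\leq e^{-y}$. By \eqref{eq:r} and Stirling's formula,
\begin{equation}\label{eq:T}
T_M:=\frac{(\mu_M*\nu^{*(n-1)})[0,A]}{\nu^{*n}[0,A]}=(1+O(1/n))\int K^{A-\alpha}d\mu_M .
\end{equation}
Suppose that the conclusion fails at $A$. Then $\sigma(T_M-1)<0$ for every $M$. Put
\[ \e(M)=\int_0^\iy|G|K^{A-p}dy, \]
which is a continuous function of $M$. We claim that
\begin{equation}\label{eq:sign}
\int_0^\iy GK^{A-p}dy\geq\e(M)-CM^{-1/2}.
\end{equation}
Indeed $G\geq0$ on $[0,A]$, unless $\sigma=1$ and $\mu[0,A]>M$. In that case let $a$ be the first point with $\mu[0,a]\geq M$. Then $G\geq0$ on $[0,a)$, and $G\geq-Cy^{m\alpha}$ everywhere. Since $T_M<1$, \eqref{eq:T} gives $K(a)^{A-\alpha}\leq2/M$. Thus $K^{A-p}\leq CM^{-1/2}e^{-y/4}$ on $[a,\iy)$, and \eqref{eq:sign} follows.

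\emph{Step 2: a large gap.} Suppose that $\e(M_0)\geq M_0^{-1/4}$, and take $M=M_0$. For $M_0$ large, the integral in \eqref{eq:sign} is at least $\frac12M_0^{-1/4}$. As $n\to\iy$, the functions $K^{A-p}$ and $K^{A-\alpha-1}$ tend to $e^{-y}$ and are dominated by $e^{-y/2}$. Use \eqref{eq:crude}, and integrate by parts in \eqref{eq:T}. We get, uniformly in $\mu$ and $r$,
\[ \sigma\big(\hat\mu_M(1)^m-\hat\nu(1)^m\big)=\int_0^\iy Ge^{-y}dy\geq\tfrac12M_0^{-1/4}-o(1),\qquad T_M=\hat\mu_M(1)+o(1). \]
Since $\hat\nu(1)=1+o(1)$, this gives $\sigma(T_M-1)>0$ for $n$ large, a contradiction. Hence $\e(M_0)<M_0^{-1/4}$.

\emph{Step 3: a small gap.} We show that if $M\geq M_0$ and $\e(M)\leq\eta:=M^{-1/4}$, then
\begin{equation}\label{eq:small}
\sigma(T_M-1)\geq\frac{\e(M)}{2m}-C\eta^{3/2}.
\end{equation}
Define $\lambda>0$ by $e^{-A\lambda}=\eta^{8m+2}$, and put $t=1+\lambda$ and $b=A(1-e^{-\lambda})$. Then $tb\geq A\lambda$, that is, $e^{-tb}\leq K(b)^A$. By concavity of $\log K$ we have $e^{-ty}\leq K(y)^A$ on $[0,b]$. For $y\geq b$ we have $e^{-ty}\leq\eta^{4m+1}e^{-y/2}$. Together with \eqref{eq:crude}, this gives
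\[ \int_0^\iy|G|e^{-ty}dy\leq C\eta. \]

On the line $z=t+is$, put $X=\hat\mu_M/\hat\nu$. Then $X^m=1+g$, where
\[ g=\sigma z^p\,\hat G\,\hat r^{-m},\qquad |g|\leq E:=C\eta|z|^p. \]
Let $J=8m+4$ and $c_j=\binom{1/m}j$. On the whole line,
\begin{equation}\label{eq:taylor}
\Big|X-\sum_{j=0}^{J-1}c_jg^j\Big|\leq CE^J.
\end{equation}
To see this, note that the set where $E\leq1/2$ is empty or is an interval containing $s=0$. As $X$ is continuous and $X(t)\geq0$, it is the principal root of $1+g$ on this set, and Taylor's formula applies. Where $E>1/2$, it is enough to use $|X|\leq(1+E)^{1/m}$.

Multiply \eqref{eq:taylor} by $|\hat\nu^n/z|\leq2|z|^{-A-1}$. The function $X\hat\nu^n/z$ is the Laplace transform of $y\mapsto(\mu_M*\nu^{*(n-1)})[0,y]$, and $g^j\hat\nu^n/z$ is that of
\[ U_j=\sigma^j\,G^{*j}*w_{A+1-jp}*r^{*(n-jm)}. \]
All these functions are continuous. Laplace inversion at the point $A$ has an error of at most
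\[ C\eta^Je^{tA}\int_\R|t+is|^{-(A+1-Jp)}ds\leq C\eta^2\,\frac{e^A}{\sqrt A}. \]
Since $U_0(A)=\nu^{*n}[0,A]$ is of order $e^A/\sqrt A$, we obtain
\[ T_M-1=\sum_{j=1}^{J-1}c_j\frac{U_j(A)}{U_0(A)}+O(\eta^2). \]
By \eqref{eq:r} and Stirling's formula,
\[ (w_{A+1-jp}*r^{*(n-jm)})(A-y)=(1+O(1/n))\,U_0(A)\,K(y)^{A-jp}. \]
So by \eqref{eq:sign} the term $j=1$, multiplied by $\sigma$, is at least $\e(M)/(2m)-C\eta^2$. For $j\geq2$ we use $K(y_1+\dots+y_j)\leq K(y_1)\cdots K(y_j)$. The $j$-th term is then at most $CI^j$ in absolute value, where $I=\int|G|K^{A-Jp}dy$. Write $A-Jp=(1-\vartheta)(A-p)+\vartheta A/2$, with $\vartheta=O(1/n)$. H\"older's inequality and \eqref{eq:crude} give
\[ I\leq\eta^{1-\vartheta}(C\eta^{-4m})^{\vartheta}\leq C\eta^{3/4}. \]
This proves \eqref{eq:small}.

\emph{Step 4: conclusion.} If $\e(M)=M^{-1/4}$ for some $M\geq M_0$, the right side of \eqref{eq:small} is positive, provided that $M_0$ was chosen large. Otherwise, by continuity, $\e(M)<M^{-1/4}$ for all $M\geq M_0$. Since $\mu_M$ does not depend on $M$ for large $M$, letting $M\to\iy$ in \eqref{eq:small} gives $\sigma(T_M-1)\geq0$ for such $M$. Both cases contradict our assumption.
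\end{proof}

We next propagate the linear inequality to an interval of length proportional to the exponent.

\begin{lemma}\label{lem:growth}
Let $\nu$ be a probability measure on $\R_+$, regular at $0$, and let $L>0$. There is $\e>0$ such that, for large $n$, the measure $\nu^{*n}$ has on $(-\iy,\e n]$ a density $f_n$ for which $e^{-Lx}f_n(x)$ is nondecreasing.
\end{lemma}

\begin{proof}
Choose $j$ with $\beta=j\alpha\geq4$. Near $0$, the measure $\nu^{*j}$ has a density $f$ with $f^{(i)}\sim c^jw_{\beta-i}$ for $i=0,1,2$. Thus $ff''/f'^2\to(\beta-2)/(\beta-1)<1$, and the restriction $\pi$ of $\nu^{*j}$ to some interval $[0,\ell]$ is log-concave. The density of $(e^{-Lx}\pi)^{*q}$ is log-concave too. After normalization it has mean $qm_0$, with $m_0>0$, and variance $O(q)$. By unimodality and Chebyshev's inequality, it is nondecreasing up to $qm_0/2$ for large $q$.

Now take $q=\lfloor n/j\rfloor$ and expand $(\pi+(\nu^{*j}-\pi))^{*q}$. For small $\e$, a term which charges $[0,\e n]$ contains at least $q/2$ factors $\pi$. The required property is preserved by convolution with a positive measure on $\R_+$, and by sums.
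\end{proof}

\begin{pr}\label{pr:linear}
Let $\mu,\nu$ be probability measures on $\R_+$, with $\nu$ regular at $0$, and let $\sigma=\pm1$. Assume that $\sigma(\mu^{*m}-\nu^{*m})[0,x]\geq0$ for all $x$. Then there is $\e>0$ such that $\sigma\big((\mu-\nu)*\nu^{*n}\big)[0,x]\geq0$ for all large $n$ and all $x\leq\e n$.
\end{pr}

\begin{proof}
Assume $\mu\neq\nu$, and let $a=\min\supp(\mu-\nu)$. There are $k$ and $b>a$ such that
\[ \Phi(x)=\sigma\big((\mu-\nu)*\nu^{*k}\big)[0,x] \]
is nonnegative on $[0,b]$. If $a=0$, this is Theorem \ref{th:root}. If $a>0$, then $S_m(\mu,\nu)=m\nu^{*(m-1)}$ on $[0,a)$, so we may take $k=m-1$ and any $b\in(a,2a)$.

Titchmarsh's theorem \cite{titchmarsh} says that, for nonzero signed measures on $\R_+$, the minima of the supports add under convolution. Hence $c=\int_0^b\Phi>0$. Apply Lemma \ref{lem:growth} with $L=1/c$. Since $|\Phi|\leq1$, we get for $x\leq\e n$
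\[ (\Phi*f_n)(x)\geq cf_n(x-b)-\int_{-\iy}^{x-b}f_n\geq(c-1/L)f_n(x-b)=0. \]
This is the claim for the exponent $n+k$, after decreasing $\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We leave aside the trivial cases where $\nu$ is a Dirac mass or $\mu_1=\mu_2=\nu$. Choose a common $m$ with $\mu_i^{*m}\lst\nu^{*m}$ for $i=1,2$. If $\mu_i\neq\nu$, these two powers are distinct, so strictly monotone functions have distinct integrals against them. Hence $\chi$ and $\nu$ satisfy the hypotheses of Lemma \ref{lem:bulk}. Also $\max\chi\leq\max\nu$. It remains to compare the distribution functions within distance $\e n$ of each endpoint of $\nu^{*n}$, for some $\e>0$.

Move the endpoint to $0$, and reflect if it is the upper one. Put $\sigma=1$ for the lower endpoint and $\sigma=-1$ for the upper one. Now $\nu$ is carried by $\R_+$, and we need $\sigma(\chi^{*n}-\nu^{*n})(-\iy,x]\geq0$ for $0\leq x\leq\e n$.

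Suppose that $\chi(-\iy,0)>0$, which forces $\sigma=1$. Then $\chi^{*n}(-\iy,0]^{1/n}$ tends to $\inf_{t\geq0}\hat\chi(t)$. This infimum is attained at some $t$, where $\hat\chi(t)\geq\hat\nu(t)>\nu\{0\}$, and Lemma \ref{lem:mass} concludes. So we assume that all measures are carried by $\R_+$. We have $\sigma(\mu_i\{0\}-\nu\{0\})\geq0$. If one of these inequalities is strict, Lemma \ref{lem:mass} concludes again. So we also assume that the three masses at $0$ are equal.

Suppose that $0$ is isolated in $\supp\nu$, say $\nu(0,3\ell)=0$. If $\chi(0,\ell]=0$, apply Proposition \ref{pr:atoms}. Otherwise $\sigma=1$. Let $\chi'$ be obtained from $\chi$ by moving the mass of $(0,\ell]$ to $\ell$, so that $\chi\lst\chi'$. The function $F=(\chi'-\nu)[0,\cdot\,]$ is bounded and compactly supported. It vanishes on $[0,\ell)$ and is a positive constant on $[\ell,3\ell)$. Since $\chi'$ has an atom at $\ell$, condition \eqref{eq:cover} holds, and Lemma \ref{lem:cover} concludes.

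Suppose finally that $\nu$ is regular at $0$. The measure $\chi^{*n}$ is a mixture of the measures $\mu_1^{*j}*\mu_2^{*(n-j)}$. In each of them replace blocks $\mu_i^{*m}$ by $\nu^{*m}$ as long as possible. This can only decrease $\sigma$ times the distribution function, and it produces at least $n-2m$ factors $\nu$. By Proposition \ref{pr:linear}, the remaining factors $\mu_i$ can then be replaced by $\nu$ one at a time, with the same effect on $[0,\e(n-2m)]$. We end with $\nu^{*n}$, as required.
\end{proof}

\section{Geometry and topology of $D(\nu)$}\label{sec:geom}

A non-convex example outside $\PE$ is given in \cite[Proposition 3.7]{an}. It rests on two distinct laws with the same convolution square, which cannot exist in $\PE$. We reproduce this phenomenon approximately, with increasing precision, at a sequence of scales tending to an endpoint.

\begin{theo}\label{th:holder}
There are probability measures $\mu$ and $\nu$ on $[0,1]$ with the following properties.
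\begin{enumerate}
\item The measure $\nu$ has a positive density on $[0,1]$ which is H\"older continuous of every exponent less than $1$.
\item We have $\mu^{*n}\lst\nu^{*n}$ if and only if $n$ is even.
\item For $0<\theta<1$, the measure $\theta\mu+(1-\theta)\nu$ is not in $D(\nu)$.
\end{enumerate}
In particular $D(\nu)$ is not convex.
\end{theo}

\begin{proof}
We shall take $\nu\approx\lambda+\omega$ and $\mu\approx\lambda-\omega$, where $\omega$ oscillates and $\lambda$ is the constant $1$ with the frequencies of $\omega$ filtered out. Then $\lambda*\omega$ is much smaller than any given power of $\omega$.

For $k\geq3$ let $\ell_k=8^{-k}/k!$. Fix a smooth function $b_k\geq0$, not identically zero, supported in $(\ell_k,2\ell_k)$. Fix a smooth real function $\phi_k$ supported in $(1/2,1)$, of integral $1$, whose moments of orders $1,\dots,2k^2$ vanish. For a large $N=N_k$, put $B=N^{1/k}$, $\e_k=N^{-2k}$ and
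\[ u_k(x)=N^{-2}b_k(x)\cos Nx,\qquad\kappa_k(x)=2B\phi_k(Bx)\cos Nx,\qquad v_k(x)=\int_0^x\kappa_k, \]
\[ H_k=u_k-\kappa_k*u_k-\sum_{3\leq j<k}(\kappa_j*u_k+\kappa_k*u_j). \]
Note that $H_k$ vanishes on $[0,\ell_k]$. Let $\e_2=1/100$. We choose $N_k$ inductively so that
\begin{enumerate}
\item[(a)] $\sup|H_k|\leq\e_k\leq\e_{k-1}/2$;
\item[(b)] $u_k'$ and $v_k$ have norm at most $2^{-k}\e_{k-1}$ in $C^{1-2/k}[0,1]$;
\item[(c)] for each $n\leq k$ there is $x\leq2n\ell_k$ with $(u_k')^{*n}[0,x]\geq N_k^{-k-2}$.
\end{enumerate}
Let us check that these hold as $N\to\iy$ with $k$ fixed. We have
\[ (\kappa_k*u_k)(x)=N^{-2}\int B\phi_k(By)\,b_k(x-y)\,[\cos Nx+\cos N(x-2y)]\,dy. \]
By the moment conditions, the first cosine contributes $u_k(x)+O(N^{-2}B^{-2k^2})$. By repeated integration by parts, the second contributes less than any power of $1/N$, and so do the terms of $H_k$ with $j<k$. This gives (a). The functions in (b) are $O(B/N)$ and their derivatives are $O(B)$, so their H\"older norms are $O(N^{-1/k})$. Finally, (c) follows from
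\[ (u_k')^{*n}[0,x]=2^{1-n}N^{-n-1}\Big(b_k^{*n}(x)\cos\big(Nx+(n-1)\tfrac\pi2\big)+O(1/N)\Big), \]
which is obtained from the same product formula for cosines.

On $[0,1]$ define
\[ \lambda=1-\sum_kv_k,\qquad\omega=\sum_ku_k',\qquad\eta=8\sum_k\e_k\delta_{\ell_k/2}. \]
By (b), the first two series converge in every H\"older space of exponent less than $1$, and $|\lambda-1|,|\omega|\leq1/100$. Since $v_j*u_k'=\kappa_j*u_k$, we have $\lambda*\omega=\sum_kH_k$ on $[0,1]$. Let $Z=\int_0^1(\lambda+\omega)$, and put $\nu=(\lambda+\omega)/Z$ and $\mu_0=(\lambda-\omega+\eta)/Z$. For $x\leq1$,
\[ Z^2(\mu_0^{*2}-\nu^{*2})[0,x]\geq2\big(\eta*(\lambda-\omega)\big)[0,x]-4\int_0^x|\lambda*\omega|\geq\sum_{k:\,\ell_k\leq x}\Big(16\e_k\cdot\frac x4-4\e_kx\Big)=0. \]
Let $\mu$ be the probability measure which equals $\mu_0$ on $[0,1/4)$ and has its remaining mass at $1/4$. As $\mu_0[0,1/2]<1$, the distribution function of $\mu$ is at least that of $\mu_0$ on $[0,1/2]$. Moreover $\mu^{*2}[0,1/2]=1$. Hence $\mu^{*2}\lst\nu^{*2}$, and the same holds for all even powers.

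Now let $0<\theta\leq1$, $c=1-2\theta$ and $\chi=\theta\mu+(1-\theta)\nu$. Near $0$ we have $Z\chi=\lambda+c\omega+\theta\eta$. Fix $n$ with $c^n\neq1$, and let $k\geq n$ be large. Since $2n\ell_k\leq\ell_{k-1}/4$, on $[0,2n\ell_k]$ the measures $\eta$, $\lambda*\omega$ and $\omega-u_k'$ all have total variation $O(\e_k)$. Expanding the powers, we get on this interval
\[ Z^n(\chi^{*n}-\nu^{*n})[0,x]=(c^n-1)\,(u_k')^{*n}[0,x]+O(N_k^{-2k}), \]
with a constant depending only on $n$. For large $k$ this is negative at the point given by (c). This proves (3) and, with $\theta=1$, the rest of (2).
\end{proof}

The closure of $D(\nu)$ shows no such pathology. Let $\tau$ be the topology of \cite{an}, defined by integration against continuous functions of at most exponential growth. The following formula is given there for $\min\nu>-\iy$; we prove it in the remaining case.

\begin{theo}\label{th:closure}
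Let $\nu\in\PE$ with $\min\nu=-\iy$. The $\tau$-closure of $D(\nu)$ is the set of $\mu\in\PE$ such that $\hat\mu(t)\geq\hat\nu(t)$ for $t\geq0$ and $\hat\mu(t)\leq\hat\nu(t)$ for $t\leq0$.
\end{theo}

\begin{proof}
This set is closed and contains $D(\nu)$. Let $\mu$ belong to it. For $R\geq1$ let $\mu_R$ be the image of $\mu$ under $x\mapsto\min(x,R)-1/R$. The function
\[ \psi(x)=\min\Big(1,\ \inf_{t\geq1}e^{(t-1)x}\hat\nu(t)\Big) \]
is nondecreasing and right-continuous, and it decays faster than any exponential at $-\iy$. Let $\pi\in\PE$ have distribution function $\max(\psi,\mu_1(-\iy,\cdot\,])$, and put $\mu_R'=(1-1/R)\mu_R+\pi/R$. Then $\mu_R'\to\mu$ for $\tau$, and $\mu_R'\lst\mu_R$. So $\max\mu_R'<\max\nu$, and $\mu_R'$ and $\nu$ satisfy the hypotheses of Lemma \ref{lem:bulk}.

Choose $x_R$ with $e^{x_R}\leq1/R$ and $\psi(x_R)<1$. For $x\leq x_R$ and all $n$, Markov's inequality gives
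\[ \nu^{*n}(-\iy,nx]\leq(e^x\psi(x))^n\leq\mu_R'(-\iy,x]^n\leq(\mu_R')^{*n}(-\iy,nx]. \]
Lemma \ref{lem:bulk} handles $x\in[x_R,\max\mu_R']$, and larger $x$ are trivial. Thus $\mu_R'\in D(\nu)$.
\end{proof}

\section{Multiple-copy majorization}\label{sec:maj}

Let $P_d$ be the set of probability vectors in $\R^d$. Recall that $x\prec y$ if, for each $j$, the sum of the $j$ largest entries of $x$ is at most that of $y$. Equivalently, $\sum_i(x_i-u)^+\leq\sum_i(y_i-u)^+$ for all $u>0$. Put
\[ M_d(y)=\{x\in P_d : x^{\otimes n}\prec y^{\otimes n}\text{ for some }n\geq1\}. \]
By Nielsen's theorem \cite{nielsen}, this set describes the pure bipartite states of which several copies can be turned into as many copies of a given state, by local operations and classical communication. It can be strictly smaller than the catalytic set described by Klimesh and Turgut \cite{fdy,klimesh,turgut}.

\begin{theo}\label{th:maj}
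For every $d$ and every $y\in P_d$, the set $M_d(y)$ is convex. Each $x\in M_d(y)$ satisfies $x^{\otimes n}\prec y^{\otimes n}$ for all large $n$.
\end{theo}

For positive vectors whose largest entries differ and whose smallest entries differ, the second assertion follows from \cite{mpst}. Its analogue for statistical experiments with three states is false \cite[Proposition D.1]{bal}.

\begin{proof}
To a vector $x$ we associate the measure $c_x=\sum_{x_i>0}\delta_{x_i}$. For finitely supported positive measures on $(0,\iy)$, write $a\prec b$ if $\int(v-u)^+da(v)\leq\int(v-u)^+db(v)$ for all $u>0$, and write $\otimes$ for multiplicative convolution. This operation is compatible with $\prec$, and $c_{x\otimes x'}=c_x\otimes c_{x'}$.

Let $x,x'\in M_d(y)$, with a common exponent $m$, and let $0<\theta<1$. Put
\[ z=\theta x+(1-\theta)x',\qquad a=\theta c_x+(1-\theta)c_{x'},\qquad b=c_y. \]
By convexity of $(v-u)^+$ we have $c_z\prec a$. So both assertions follow if $a^{\otimes n}\prec b^{\otimes n}$ for large $n$. We may assume that $c_x$ or $c_{x'}$ differs from $b$. Write $u=e^{ns}$ and
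\[ A_a=\int(v-u)^+da^{\otimes n},\qquad B_a=\int\min(v,u)\,da^{\otimes n},\qquad C_a=\int(u-v)^+da^{\otimes n}. \]
We need $A_a\leq A_b$ for all $s$. This is equivalent to $B_a\geq B_b$ and, if $\|a\|=\|b\|$, to $C_a\leq C_b$. Put $s_-=\log\min b$ and $s_+=\log\max b$. Since $\max a\leq\max b$, there is nothing to prove for $s\geq s_+$.

\emph{Away from the endpoints.} Let $\phi_a(p)=\log\int v^pda+(1-p)s$, and define $\phi_b$ likewise. Both vanish at $p=1$. Apply strict Schur-convexity to the $m$-th tensor powers of $x$, $x'$ and $y$. It gives
\[ \phi_a<\phi_b\text{ on }(1,\iy),\qquad\phi_a>\phi_b\text{ on }(0,1),\qquad\phi_a'(1)<\phi_b'(1), \]
and one of the following alternatives.
\begin{enumerate}
\item[(i)] $\|a\|>\|b\|$, that is, $\phi_a(0)>\phi_b(0)$.
\item[(ii)] The three vectors have the same number of nonzero entries. Then $\phi_a(0)=\phi_b(0)$, $\phi_a'(0)>\phi_b'(0)$, $\phi_a<\phi_b$ on $(-\iy,0)$, and $\min a\geq\min b$.
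\end{enumerate}
In case (i), $B_a=u\|a\|^n\geq B_b$ when $s\leq\log\min a$. In case (ii), $C_a=0$ when $s\leq s_-$.

The quantities $A_a$, $B_a$, $C_a$ are at most $e^{n\phi_a(p)}$ for $p\geq1$, $0\leq p\leq1$ and $p\leq0$ respectively. The same holds for $b$. By Cram\'er's theorem the best $p$ gives the exact exponential rate of $B_a$, of $A_b$ when $s<s_+$, and of $C_b$ when $s>s_-$. Fix $s<s_+$, with $s>s_-$ in case (ii).
\begin{itemize}
\item If $\phi_b'(1)\leq0$, then $\inf_{p\geq1}\phi_a<\min_{p\geq1}\phi_b$, and we compare $A_a$ with $A_b$.
\item In case (ii), if $\phi_b'(0)\geq0$, then $\inf_{p\leq0}\phi_a<\min_{p\leq0}\phi_b$, and we compare $C_a$ with $C_b$.
\item Otherwise $\phi_b$ is not minimal on $[0,1]$ at any point where it equals $\phi_a$. So $\min_{[0,1]}\phi_b<\min_{[0,1]}\phi_a$, and we compare $B_a$ with $B_b$.
\end{itemize}
As in Lemma \ref{lem:bulk}, monotonicity in $s$ gives the desired inequality for large $n$, uniformly on compact sets of such $s$.

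\emph{At the endpoints.} It remains to treat $s\in[s_+-\e,s_+]$ and, in case (ii), $s\in[s_-,s_-+\e]$. Let $\mu_1,\mu_2,\chi,\nu$ be the images of $c_x,c_{x'},a,b$ under $v\mapsto s_+-\log v$ in the first case, and under $v\mapsto\log v-s_-$ in the second. They are finitely supported measures on $\R_+$. Put $h(\xi)=(e^\xi-1)^+$ in the first case and $h(\xi)=(1-e^{-\xi})^+$ in the second. The inequality $A_a\leq A_b$, respectively $C_a\leq C_b$, becomes
\[ h*(\nu^{*n}-\chi^{*n})\geq0\quad\text{on }[0,\e n]. \]
The hypothesis becomes $h*(\nu^{*m}-\mu_i^{*m})\geq0$, and in particular $\mu_i\{0\}\leq\nu\{0\}$. If one of these two inequalities is strict, Lemma \ref{lem:mass} compares the distribution functions on $[0,\e n]$, which suffices since $h$ is nondecreasing. Otherwise we apply Proposition \ref{pr:atoms} with $\sigma=-1$.
\end{proof}

\section{Infinite dimensional vectors}\label{sec:inf}

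Majorization is defined in the same way for probability vectors on a countable set. It is preserved by tensor products and by limits in $\ell_1$. Both assertions of Theorem \ref{th:maj} fail in this setting.

\begin{theo}\label{th:inf}
There are probability vectors $x,y$ on a countable set such that $x^{\otimes n}\prec y^{\otimes n}$ if and only if $n$ is even, while $z=(x+y)/2$ satisfies $z^{\otimes n}\prec y^{\otimes n}$ for no $n$.
\end{theo}

We first build a pair of polynomials which defeats a single exponent. For polynomials, write $Q\trianglelefteq P$ if $\sum_{i\leq j}Q_i\leq\sum_{i\leq j}P_i$ for all $j$, where $P_i$ and $Q_i$ are the coefficients.

\begin{lemma}\label{lem:poly}
For every $n\geq1$ there are polynomials $P,Q$ of the same degree, with positive coefficients of sum $1$, such that $P_0=Q_0\geq1-2^{-n}$ and $Q^2\trianglelefteq P^2$, while $(\frac{P+Q}2)^n\trianglelefteq P^n$ fails, and $Q^n\trianglelefteq P^n$ fails if $n$ is odd.
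\end{lemma}

\begin{proof}
For $L$ even and $0<\e<1$, put
\[ \lambda(q)=(1+q)^{L+2},\qquad f(q)=\tfrac q8\big[(1-q)^L+(1+q^2)^{L/2}\big],\qquad W_c(q)=\lambda(q)+c(\e-q)f(q). \]
Coefficientwise, $(1+q^2)^{L/2}\leq(1+q)^L$. It follows that $\lambda f$ has nonnegative coefficients, and that the coefficients of $(\e-q)f$ are bounded in absolute value by those of $\lambda/4$. Let
\[ P(q)=W_1(\e q)/\lambda(\e),\qquad Q(q)=W_{-1}(\e q)/\lambda(\e). \]
Their coefficients are positive with sum $1$, and $P_0=Q_0=1/\lambda(\e)$. The polynomial $(P^2-Q^2)/(1-q)$ is a positive multiple of $(\lambda f)(\e q)$, so $Q^2\trianglelefteq P^2$.

Let $c=0$, or $c=-1$ with $n$ odd. We must show that $\Xi=(W_1^n-W_c^n)/(\e-q)$ has a negative coefficient. Since $\lambda(-1)=0$,
\[ |\Xi(-1)|\geq|f(-1)|^n\geq2^{(L-3)n},\qquad|\Xi(1)|\leq2nf(1)(2\lambda(1))^{n-1}\leq n\,2^{L/2+(L+3)(n-1)}. \]
For large $L$ we get $|\Xi(-1)|>|\Xi(1)|$, which is impossible for nonnegative coefficients. Finally we take $\e$ small.
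\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inf}]
Fix $n$, and take $P,Q$ from Lemma \ref{lem:poly}. Let $K$ be a large integer and $R$ a much larger multiple of $K+1$. Consider a finite set with $R^i$ points of \emph{level} $i$, for $0\leq i\leq\deg P$. Let $x^{(n)}$ give mass $Q_iR^{-i}$ to each point of level $i$. Let $y^{(n)}$ give it mass $P_iR^{-i}$ times a weight. The weight is $1$ at level $0$. At each other level it is $K$ on a fraction $1/(K+1)$ of the points and $1/K$ on the rest, so that its average is $1$.

We claim that $(x^{(n)})^{\otimes2}\prec(y^{(n)})^{\otimes2}$. Levels add under tensor products, and for large $R$ the entries of both squares are ordered by level. Fix a level $g\geq1$. For $0\leq s\leq1$, let $X(s)$ and $Y(s)$ be the sums, for the two squares, of all entries of lower level and of the largest fraction $s$ of the entries of level $g$, interpolated linearly. These functions are concave and do not depend on $R$. Since $Q^2\trianglelefteq P^2$, we have $X\leq Y$ at $s=0$ and $s=1$. The slopes of $X$ lie between two positive constants independent of $K$. At most a fraction $2/K$ of the entries of level $g$ involve a weight $K$, so $Y$ has slope $O(1/K)$ on $[2/K,1]$. Hence $X\leq Y$ there for large $K$. On $[0,2/K]$, the function $Y$ lies above its chord, whose slope is of order $K$. So $X\leq Y$ there too, which proves the claim.

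Let $x=\bigotimes_kx^{(k)}$ and $y=\bigotimes_ky^{(k)}$, indexed by the sequences whose coordinates eventually have level $0$. These are probability vectors, since in the $k$-th factor level $0$ has mass at least $1-2^{-k}$. They are $\ell_1$-limits of the finite products, so $x^{\otimes2}\prec y^{\otimes2}$, and the same holds for all even powers.

Fix $n$ and $j$. Let $E$ be the finite set of $n$-tuples of indices whose coordinates beyond the $n$-th all have level $0$, and whose $n$-th coordinates have total level at most $j$. If the parameters $R=R_k$ grow fast enough, $E$ carries the $|E|$ largest entries of $y^{\otimes n}$. Indeed, a unit of level in coordinate $k\geq n$ costs a factor $1/R_k$, and $R_k$ is chosen after the earlier vectors and after the other parameters of $y^{(k)}$.

Let $\gamma>0$ be the product over $k>n$ of the masses of level $0$; it is the same for $x$ and $y$. With the polynomials $P,Q$ of the $n$-th factor, the masses of $E$ under $y^{\otimes n}$, $z^{\otimes n}$ and $x^{\otimes n}$ are respectively
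\[ \gamma^n\sum_{i\leq j}(P^n)_i,\qquad\gamma^n\sum_{i\leq j}\Big(\big(\tfrac{P+Q}2\big)^n\Big)_i,\qquad\gamma^n\sum_{i\leq j}(Q^n)_i. \]
By Lemma \ref{lem:poly}, the second exceeds the first for some $j$. When $n$ is odd, the third also exceeds the first for some $j$. This completes the proof.
\end{proof}

\end{document}
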